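# Asymptotically Efficient Adaptive Strategies in Repeated Games of Timing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A player repeatedly plays an unknown zero-sum game against an opponent who knows it, and observes both actions and a bounded noisy reward. His loss after $n$ stages is $n$ times the value, less his expected total reward. This paper determines the minimax loss for a nonparametric family with a continuum of actions: games of timing on the unit square, such as silent duels and all-pay contests. On each side of the diagonal the payoff is assumed strictly monotone and $s$ times continuously differentiable, with a known integer $s\ge2$ and known bounds. Two endpoint conditions are also imposed. The minimax loss is then of exact order $n^{2/(2s+1)}$, which is below the minimax order $\sqrt n$ of a two-armed bandit. In contrast, no strategy can bring the summed exploitability of its stage actions below order $n^{(s+1)/(2s+1)}$. For polynomial payoffs of bounded degree, the minimax loss is of order $\log n$. The upper bounds rest on a second-order relation between information and loss. The strategies come from the minimax theorem and are not claimed to be computationally efficient.

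**Key words:** repeated games, incomplete information, games of timing, adaptive control, Nash regret, minimax rates.

## 1 Introduction

This paper concerns a decision maker (player 1) who must learn a zero-sum game while playing it against an informed opponent (player 2). Following Shimkin and Shwartz [18], we measure his performance by the *loss*, the amount by which his expected total reward falls short of what he could secure under complete information. For finite parameter and action sets, they showed that a Certainty Equivalence strategy with a value-biased estimator has loss $O(\log n)$. Their sequel [19] treats asymptotic optimality. At the end of [18] they raise the question of more general parameter and action sets.

General parameter sets have since been studied, with the loss renamed *Nash regret*. For an unknown finite matrix, O'Donoghue, Lattimore and Osband [14] obtained order $\sqrt n$ up to logarithms. Maiti, Jamieson and Ratliff [13] obtained polylogarithmic loss for $2\times2$ games, and Zhang [20] proved $O(\log^2n)$ for every finite matrix. The constants in these fast rates necessarily depend on the game, since the worst case over two-armed bandits is already of order $\sqrt n$ [2].

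For nonparametric games with a continuum of actions, the bounds known to us are no better than $\sqrt n$. Discretization gives $n^{2/3}$ up to logarithms [10], and kernel methods give at least $\sqrt n$ [16]. Even without an opponent, maximizing an unknown function of smoothness $s$ on an interval costs $n^{(s+1)/(2s+1)}$, up to logarithms [12].

We show that the loss can be far smaller in a classical family of infinite games, the *games of timing* of Shiffman [17] and Karlin [9]. Each player chooses a moment in $[0,1]$. Waiting improves his prospects, but the payoff jumps when the opponent acts first. Under the smoothness, monotonicity and endpoint conditions (T1)–(T3) of Section 2, we prove the following.

(a) One strategy has loss $O(n^{2/(2s+1)})$, uniformly over all games of smoothness $s$ and all opponents. No strategy has a smaller worst-case order, even against an uninformed opponent.

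(b) This rate cannot be reached by making each stage action nearly optimal in the true game. For every strategy, the summed exploitability of the stage actions is at least of order $n^{(s+1)/(2s+1)}$ in the worst case.

(c) For payoffs that are polynomials of bounded degree on each side of the diagonal, the minimax loss is of order $\log n$.

The rate in (a) is $n^{2/5}$ for $s=2$, and its exponent tends to zero as $s$ grows. No gap assumption is involved.

The starting point is an observation of [18]: an opponent may withhold information, but he should have to pay for doing so. We develop a second-order form of it. Errors of first order in the estimated game turn out to be free. What remains is the curvature of the value as a function of the payoff, which in a game of timing is controlled by two functions of one variable. An opponent who keeps player 1 from learning these functions must depart from his optimal action, and the resulting surplus covers the damage.

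Several tools are borrowed. Posterior martingales, and optimal play in the average game, go back to Aumann and Maschler [3]. Bounding regret by mutual information is due to Russo and Van Roy [15]; it was combined with minimax duality in [4] and with quantization of the parameter in [6]. Our one-stage condition is a relative of the decision-estimation coefficient [7] and its version for constrained adversaries [5]. The new ingredients are the estimates of Section 6 and an accounting in which the curvature multiplies only the entropy of the optimal actions, rather than that of the whole game.

Section 2 gives the model, and Section 3 contains two preliminary lemmas. Section 4 proves a general bound for convex families. Section 5 states the main results and proves their lower bounds, and Section 6 proves their upper bounds. Section 7 contains concluding remarks.

**Notation:** For mixed actions $x,y$ and a function $M(i,j)$, we write $M(x,y)=\iint M\,dx\,dy$ and $\|M\|_{x\otimes y}^2=\iint M^2\,dx\,dy$. The expressions $M(i,y)$ and $M(x,j)$ are understood likewise. A mixed action on $[0,1]$ is identified with its distribution function. The positive and negative parts of $u$ are $u^\pm$. The positive constants $c,C$ may change from line to line. They are absolute in Sections 3 and 4, and afterwards depend only on the parameters that define the family of games.

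## 2 The Model

Let $\mathcal I$ and $\mathcal J$ be measurable action sets, and let $\Theta$ be a convex subset of a real vector space. The mean reward $A_\theta(i,j)$ is measurable in $(i,j)$ and linear in $\theta$. For $\theta\in\Theta$ we assume that $|A_\theta|\le1$ and that the game $A_\theta$ has a value $v(\theta)$.

A parameter $\theta\in\Theta$ is fixed and disclosed to player 2 only. At stage $t$ the players simultaneously choose $i_t$ and $j_t$. Player 1 then receives a reward $a_t\in[-1,1]$ whose conditional mean, given the past and these actions, is $A_\theta(i_t,j_t)$. Both players observe $(i_t,j_t,a_t)$. The reward law is otherwise arbitrary, and is regarded as part of the strategy $\tau$ of player 2. For a randomized strategy $\sigma$ of player 1, the loss and the worst-case loss are

$$L_n^{\sigma,\tau}(\theta)=E_\theta^{\sigma,\tau}\Big(nv(\theta)-\sum_{t=1}^na_t\Big),\qquad L_n^\sigma(\theta)=\sup_\tau L_n^{\sigma,\tau}(\theta).\tag{2.1}$$

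In a *game of timing*, $\mathcal I=\mathcal J=[0,1]$ and $\theta=(U,V)$ is a pair of functions on $[0,1]^2$, with

$$A_\theta(i,j)=\begin{cases}U(i,j),&i<j,\\ \tfrac12\big(U(i,i)+V(i,i)\big),&i=j,\\ V(i,j),&i>j.\end{cases}\tag{2.2}$$

Let $\Delta(i)=U(i,i)-V(i,i)$ be the advantage of acting first. Fix an integer $s\ge2$ and constants $0<b\le1/10$ and $B\ge1$. The family $\Theta_s$ consists of all pairs satisfying:

- **(T1)** $U$ and $V$ are of class $C^s$ and bounded by $1$ in modulus. Their partial derivatives of orders $1,\dots,s$ are bounded by $B$.
- **(T2)** Off the diagonal, $\partial_iA_\theta\ge b$ and $\partial_jA_\theta\le-b$.
- **(T3)** $\Delta(1)\ge b$, and $V(1,j)-U(0,j)\ge b$ for all $j$.

Condition (T2) is a quantitative form of the classical monotonicity assumption. Condition (T3) says that acting first matters at the end, and that acting at once is worse than acting last. The set $\Theta_s$ is convex. For $p\ge1$, let $\Theta^{(p)}$ consist of the members of $\Theta_2$ for which $U$ and $V$ are polynomials of degree at most $p$.

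Two examples, each for suitable $b$ and $B$, are the following.

- The silent duel has $U=P(i)-(1-P(i))Q(j)$ and $V=(1-Q(j))P(i)-Q(j)$. Here the accuracies $P,Q\in C^s$ vanish at $0$, have positive derivatives, and stay below $1$.
- The all-pay contest with bids $1-i$ and $1-j$ is strategically equivalent to $A=\kappa\,\mathrm{sign}(j-i)-c_1(1-i)+c_2(1-j)$, suitably scaled. Here the costs $c_1,c_2\in C^s$ have positive derivatives, and $c_1(1)-c_1(0)>2\kappa>0$.

## 3 Preliminaries: Posterior Means

This section and the next concern the general model, under the following assumption.

**Assumption 3.1** $\Theta$ is a totally bounded subset of a Hilbert space with norm $|\cdot|$, and $\sup|A_\theta|\le|\theta|$ on the span of $\Theta$. Its diameter is denoted by $R$.

In particular, $v$ is 1-Lipschitz. Fix a finite set $\mathcal I_0\subset\mathcal I$. A *finite Bayesian problem* consists of a finitely supported prior on $\Theta$, rewards in $\{-1,1\}$, and a strategy of player 2 that uses finitely many actions. Player 1 knows the prior and this strategy, and must use actions in $\mathcal I_0$. The benchmark is still $v(\theta)$.

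**Lemma 3.1** *Suppose that in every finite Bayesian problem player 1 can hold his expected $n$-stage loss to $L$. Then some strategy $\sigma$ satisfies $L_n^\sigma(\theta)\le L+1$ for all $\theta\in\Theta$.*

**Proof:** Put $\epsilon=1/(3n^2)$, and let $\Theta_0$ be a finite $\epsilon$-net of $\Theta$. Partition $\mathcal J$ into finitely many measurable sets, on each of which all the functions $A_\theta(i,\cdot)$ with $\theta\in\Theta_0$ and $i\in\mathcal I_0$ vary by at most $\epsilon$. Choose one representative from each set.

Consider the finite $n$-stage game with rewards $\pm1$ in which player 2 selects a parameter in $\Theta_0$ and then plays representatives. By the minimax theorem and Kuhn's theorem, player 1 has a behavioral strategy with loss at most $L$ in this game. He uses it in the original game, replacing $j_t$ by its representative, and $a_t$ by a random sign with mean $a_t$.

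Fix $\theta$ and $\tau$, and take $\theta'\in\Theta_0$ within $\epsilon$ of $\theta$. The conditional laws of the rounded $j_t$, given the rounded past, define a strategy $\tau'$ in the finite game. Given the rounded past and the rounded actions, the mean of the rounded reward is within $2\epsilon$ of $A_{\theta'}$. The rounded play is therefore within $n\epsilon$, in total variation, of the play under $(\theta',\tau')$. The two losses differ by at most $2n^2\epsilon+n\epsilon\le1$. □

Now fix a finite Bayesian problem and a behavioral strategy of player 1. Let $\mathcal F_t$ be the history before stage $t$, and $x_t$ the mixed action of player 1. Given $\mathcal F_t$, the action $i_t$ is independent of $(\theta,j_t)$. For a function $Z$ of $\theta$, put

$$m_t^Z=E[\theta\mid\mathcal F_t,Z],\qquad \hat m_t^Z=E[\theta\mid\mathcal F_t,Z,j_t],$$

and let $y_t^Z$ be the law of $j_t$ given $(\mathcal F_t,Z)$. We omit the superscript when $Z$ is constant. Write $M_t^Z=A_{m_t^Z}-A_{m_t}$, and $d_H^2(y,y')=\sum_j(\sqrt{y_j}-\sqrt{y_j'})^2$.

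**Lemma 3.2** *Suppose that $Z$ takes at most $N$ values, and that its level sets have diameter at most $r$. Then:*

(i) $\sum_tE\,d_H^2(y_t^Z,y_t)\le\log N$.

(ii) $\sum_tE|\hat m_t^Z-m_t^Z|^2\le r^2$.

(iii) $\sum_tE\big(\|M_t^Z\|^2_{x_t\otimes y_t^Z}+\|M_t^Z\|^2_{x_t\otimes y_t}\big)\le C(\log N+R^2)$.

**Proof:** The chain rule for mutual information gives

$$\sum_t\big[I(Z;j_t\mid\mathcal F_t)+I(Z;a_t\mid\mathcal F_t,i_t,j_t)\big]\le\log N.\tag{3.1}$$

The first term is the expected divergence of $y_t^Z$ from $y_t$. This dominates $d_H^2$, which proves (i).

The sequence $m_1^Z,\hat m_1^Z,m_2^Z,\dots$ is a martingale. Its increments are orthogonal and $E|\theta-m_1^Z|^2\le r^2$, which proves (ii).

Given $(\mathcal F_t,i_t,j_t)$, the reward has mean $A_{\hat m_t}(i_t,j_t)$. Given $Z$ as well, it has mean $A_{\hat m_t^Z}(i_t,j_t)$. By Pinsker's inequality and (3.1), the expected squared differences of these means sum to at most $2\log N$. Apply (ii) both to $Z$ and to a constant. By Assumption 3.1,

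$$\sum_tE\,M_t^Z(i_t,j_t)^2\le6(\log N+R^2).$$

Given $(\mathcal F_t,Z)$, the pair $(i_t,j_t)$ has law $x_t\otimes y_t^Z$, so this bounds the first term in (iii). For the second term use (i), the bound $|M_t^Z|\le2$, and the inequality $y_j\le2y'_j+2(\sqrt{y_j}-\sqrt{y'_j})^2$. □

## 4 A Second-Order Information–Loss Condition

The following condition concerns a single stage. In it, $\bar\theta$ plays the role of an estimate, and $y$ that of a forecast of the opponent's action.

**Condition $C(\gamma,\delta)$:** There is a finite set $\mathcal I_0\subset\mathcal I$ with the following property. For every $\bar\theta\in\Theta$ and every mixed action $y$, there are a mixed action $x$ on $\mathcal I_0$ and a linear functional $\ell$ such that

$$v(\theta)-A_{\bar\theta}(x,y)\le\ell(\theta-\bar\theta)+\gamma\|A_\theta-A_{\bar\theta}\|^2_{x\otimes y}+\delta\qquad\text{for all }\theta\in\Theta.\tag{4.1}$$

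Call a partition of $\Theta$ *$\delta$-flat* if, on the convex hull of each cell, $v$ is within $\delta$ of an affine function. Let $N(r)$ be the least size of a partition of $\Theta$ into sets of diameter at most $r$.

**Theorem 4.1** *Let Assumption 3.1 and Condition $C(\gamma,\delta)$ hold, and let $\Theta$ have a $\delta$-flat partition with $N_0$ cells. For every $n\ge1$ and $r>0$ there is a strategy $\sigma$ with*

$$\sup_{\theta\in\Theta}L_n^\sigma(\theta)\le3n\delta+C\gamma(\log N_0+R^2)+C(\log N(r)+R^2)+r\sqrt n+1.\tag{4.2}$$

**Proof:** By Lemma 3.1, it suffices to treat a finite Bayesian problem. Let $x_t$ be the mixed action that (4.1) provides for $(\bar\theta,y)=(m_t,y_t)$. Split the expected loss at stage $t$ as

$$E[v(\theta)-A_{m_t}(x_t,y_t)]+E[A_{m_t}(x_t,y_t)-a_t].\tag{4.3}$$

For the first term, let $Z$ be the cell of the flat partition that contains $\theta$. Then $E[v(\theta)\mid\mathcal F_t,Z]\le v(m_t^Z)+2\delta$. Apply (4.1) at the point $m_t^Z$. The linear term has conditional mean zero given $\mathcal F_t$. The first term of (4.3) is therefore at most $3\delta+\gamma E\|M_t^Z\|^2_{x_t\otimes y_t}$, and Lemma 3.2(iii) bounds its sum over $t$.

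For the second term, let $Z$ instead be the cell of a partition into $N(r)$ sets of diameter at most $r$. We have

$$Ea_t\ge E\,A_{m_t^Z}(x_t,y_t^Z)-E|\hat m_t^Z-m_t^Z|.$$

By Lemma 3.2(ii), the last terms sum to at most $r\sqrt n$. Given $\mathcal F_t$, the function $M_t^Z$ has mean zero and $y_t^Z$ has mean $y_t$. Hence

$$E[A_{m_t}(x_t,y_t)-A_{m_t^Z}(x_t,y_t^Z)]=E[M_t^Z(x_t,y_t)-M_t^Z(x_t,y_t^Z)].$$

By the Cauchy–Schwarz inequality, the last bracket is at most

$$\tfrac12d_H^2(y_t^Z,y_t)+\|M_t^Z\|^2_{x_t\otimes y_t}+\|M_t^Z\|^2_{x_t\otimes y_t^Z}.$$

Parts (i) and (iii) of Lemma 3.2 complete the proof. □

**Discussion:** The corresponding relations in [18, Lemmas 5.2 and 6.1] bound the one-stage loss by a multiple of the information divergence. Inequality (4.1) allows, in addition, an arbitrary linear term. Only the entropy $\log N_0$ is multiplied by $\gamma$. The entropy $\log N(r)$ of the whole family, which pays for the private information of player 2, enters with an absolute constant. In games of timing these are the entropies of functions of one and of two variables, respectively.

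## 5 Games of Timing: The Optimal Loss

We first record the form of the optimal actions. The form, and its derivation through integral equations, are due to Shiffman [17] and Karlin [9]. A proof is included because uniform bounds are needed.

**Lemma 5.1** *Let $\theta\in\Theta_s$ and $A=A_\theta$. The game has a value $v$. There are a point $z\in[c,1-c]$ and optimal mixed actions $F$ and $G$ for players 1 and 2, with these properties.*

(i) *$F$ and $G$ consist of densities $f,g$ on $[z,1]$ and atoms $\alpha,\beta\ge0$ at $1$, with $\alpha\beta=0$.*

(ii) *On $[z,1]$ we have $c\le f,g,\Delta\le C$, and the $C^{s-1}$ norms of $f$ and $g$ are at most $C$.*

(iii) *For $i,j\in[z,1)$ we have $A(i,G)=v=A(F,j)$, and*

$$\Delta(i)g(i)=\int\partial_iA(i,j)\,dG(j),\qquad\Delta(j)f(j)=\int|\partial_jA(i,j)|\,dF(i).\tag{5.1}$$

(iv) *For $u<z$, both $v-A(u,G)$ and $A(F,u)-v$ lie between $b(z-u)$ and $B(z-u)$.*

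**Proof:** Consider any $z$ with $\Delta>0$ on $[z,1]$. Define two integral operators on $L^2[z,1]$ by

$$T_zg(i)=\frac1{\Delta(i)}\int_z^1\partial_iA(i,j)g(j)\,dj,\qquad S_zf(j)=\frac1{\Delta(j)}\int_z^1|\partial_jA(i,j)|f(i)\,di.$$

Their kernels are bounded above, and bounded below by positive constants. By Jentzsch's theorem, each spectral radius is an eigenvalue with a positive eigenfunction. Integrating the eigenvalue equation shows that it lies between $b\int_z^1\Delta^{-1}$ and $B\int_z^1\Delta^{-1}$. The radii are continuous in $z$, because the operators, extended by zero, are compact and norm-continuous in $z$.

If the radius of $T_z$ is at most $1$, the first equation in (5.1) is solved by a probability measure $G$ with a positive density on $[z,1]$ and an atom $\beta$ at $1$. If the radius equals $1$, take the eigenfunction and $\beta=0$. Otherwise take $\beta>0$, sum the Neumann series and normalize. The equation says that $A(\cdot,G)$ has derivative zero on $[z,1)$. By (T3),

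$$A(1-,G)-A(0,G)=\int[V(1,j)-U(0,j)]\,dG(j)+\beta\Delta(1)\ge b.\tag{5.2}$$

The operator $S_z$ yields $F$ in the same way.

Both radii tend to zero as $z\uparrow1$. If $\Delta$ has a zero, they tend to infinity as $z$ decreases to its largest zero, since $\Delta$ is Lipschitz. If $\Delta$ has no zero, (5.2) shows that the radius of $T_0$ exceeds $1$. In either case the larger radius equals $1$ at some $z$, and this gives $F,G$ with $\alpha\beta=0$.

By (T2), $A(\cdot,G)$ increases and $A(F,\cdot)$ decreases on $[0,z]$, at rates between $b$ and $B$. At the right endpoint,

$$A(1,G)=A(1-,G)-\tfrac12\beta\Delta(1),\qquad A(F,1)=A(F,1-)+\tfrac12\alpha\Delta(1).$$

As $\alpha\beta=0$, the constant values on $[z,1)$ both equal $A(F,G)$. Thus $(F,G)$ is a saddle point, and (iii) and (iv) hold.

By (5.1), $\Delta f$ and $\Delta g$ lie in $[b,B]$, so $\int_z^1\Delta^{-1}\le1/b$. Since $|(\log\Delta)'|\le4B/\Delta$ and $\Delta(1)\ge b$, we get $\Delta\ge c$ on $[z,1]$. This gives the bounds on $f$ and $g$. One of these densities has integral $1$, so $1-z\ge c$. Also $Bz\ge b$, by (5.2). Finally, split the integrals in (5.1) at the diagonal. They are continuous, and they have one more derivative than the densities, up to order $s-1$. Induction completes (ii). □

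We can now state the main results.

**Theorem 5.1** *Let $s\ge2$ be an integer. There are positive constants $c,C$, depending only on $s,b,B$, for which the following hold.*

(i) *There is a strategy $\sigma$, independent of the horizon, such that*
$$L_n^\sigma(\theta)\le Cn^{2/(2s+1)}\qquad\text{for all }\theta\in\Theta_s\text{ and }n\ge1.$$

(ii) *For every $\sigma$ and $n$ there are $\theta\in\Theta_s$ and $\tau$ with $L_n^{\sigma,\tau}(\theta)\ge cn^{2/(2s+1)}$. The rewards may be taken in $\{-1,1\}$, and player 2 need not know $\theta$.*

(iii) *For every $\sigma$ and $n$ there are $\theta\in\Theta_s$ and $\tau$ under which the mixed actions $x_t$ of player 1 satisfy*
$$E\sum_{t=1}^n\Big[v(\theta)-\inf_jA_\theta(x_t,j)\Big]\ge cn^{(s+1)/(2s+1)}.$$

**Theorem 5.2** *Let $p\ge1$. There are positive constants $c,C$, depending only on $p,b,B$, for which the following hold. Some strategy, independent of the horizon, has $L_n^\sigma(\theta)\le C\log(n+1)$ for all $\theta\in\Theta^{(p)}$ and all $n$. Every strategy has $\sup_{\theta\in\Theta^{(p)}}L_n^\sigma(\theta)\ge c\log(n+1)$.*

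The upper bounds are proved in the next section. The lower bounds share one argument. Put a prior on $\theta$, take rewards in $\{-1,1\}$, and let player 2 play at stage $t$ an optimal action for the posterior mean $m_t$. Neither player's actions depend on $\theta$ except through the history, so $m_t$ is computed from the likelihood of the rewards alone. It is unchanged if the private random numbers of player 1 are included in $\mathcal F_t$. Therefore $E[a_t\mid\mathcal F_t]\le v(m_t)$, and

$$E\,L_n^{\sigma,\tau}(\theta)\ge\sum_{t=1}^nE[v(\theta)-v(m_t)].\tag{5.3}$$

**Proof of Theorem 5.1(ii) and (iii):** Fix a nonzero smooth function $\phi$ with compact support in $(0,1)$ and integral zero. Put $K=\lceil n^{1/(2s+1)}\rceil$ and $h=\kappa K^{-s}$, where $\kappa>0$ is a small constant. For $\omega\in[-1,1]^K$ let

$$w(j)=h\sum_{k=1}^K\omega_k\,\phi\big(2K(j-\tfrac12)-k+1\big),\qquad u=\frac{w'}{2K},$$

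$$A_\omega(i,j)=\tfrac14\big[i-j+u(i)-w(j)\big]+\tfrac1{16}\,\mathrm{sign}(j-i).$$

For small $\kappa$ these games belong to $\Theta_s$, and $|u'|,|w'|\le1/2$. Substitution shows that the distribution functions $G(i)=2i-1+2u(i)$ and $F(j)=2j-1+2w(j)$ on $[\frac12,1]$ are optimal. Since $u$ and $w$ have integral zero,

$$v(\omega)=\tfrac12\int uw'=\tfrac12h^2\|\phi'\|_2^2\sum_k\omega_k^2.\tag{5.4}$$

Let the $\omega_k$ be independent uniform signs, and put $\bar\omega_t=E[\omega\mid\mathcal F_t]$. The divergence of each reward law from its law under $\omega=0$ is at most $Ch^2$. Hence $I(\omega;\mathcal F_t)\le Cnh^2\le C\kappa^2K$ for $t\le n$. Independence of the signs and Pinsker's inequality give, for small $\kappa$,

$$E\sum_k\bar\omega_{t,k}^2\le2\sum_kI(\omega_k;\mathcal F_t)\le2I(\omega;\mathcal F_t)\le K/2.\tag{5.5}$$

By (5.3)–(5.5), the average loss is at least $cnKh^2\ge cn^{2/(2s+1)}$. This proves (ii).

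For (iii), put $\zeta_t=v(\omega)-\inf_jA_\omega(x_t,j)$. The function $A_\omega(x_t,\cdot)-v(\omega)$ is at least $-\zeta_t$, and has nonpositive mean under $G$. The density of $G$ is at least $1$, so the $L^1[\frac12,1]$ norm of this function is at most $2\zeta_t$. Moreover, the function equals $A_0(x_t,\cdot)-w/4$ plus a constant.

Let $\bar w=E[w\mid\mathcal F_t]$. The function $w-\bar w$ has integral zero, conditional mean zero, and modulus at most $Ch$. Integrating against it and using (5.5),

$$Ch\,E\zeta_t\ge\tfrac14E\int(w-\bar w)^2\ge ch^2.$$

Summation gives $\sum_tE\zeta_t\ge cnh\ge cn^{(s+1)/(2s+1)}$. □

**Proof of the lower bound in Theorem 5.2:** Consider $A_\lambda=\lambda i-j/8+\mathrm{sign}(j-i)/16$, with $\lambda\in[\frac14,\frac12]$. These games belong to $\Theta^{(1)}$. The optimal actions have densities $f=1$ and $g=8\lambda$ on $[1-1/(8\lambda),1]$, and player 1 puts his remaining mass at $1$. Thus $v(\lambda)=\lambda-\frac3{16}+\frac1{128\lambda}$, which is strongly convex.

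Take a smooth prior that vanishes at the endpoints and has finite Fisher information. Each stage carries Fisher information at most $C$. The van Trees inequality [8] bounds the mean square error of any estimator from below by the reciprocal of the sum of the prior's information and the data's mean information. Hence $E(\lambda-E[\lambda\mid\mathcal F_t])^2\ge c/t$, and (5.3) gives the result. □

These examples also explain the exponent. After $n$ stages, ripples of frequency $K$ and height $h=K^{-s}$ are still undetected if $nh^2\approx K$. They make any fixed mixed action exploitable by about $h$. By (5.4), however, they bend the value by only $Kh^2$. Theorem 5.1(i) says that player 1 need pay only the latter amount.

## 6 Proof of the Upper Bounds

We verify the hypotheses of Theorem 4.1. Throughout, $A=A_\theta$, and $v,z,F,G,f,g,\alpha,\beta$ are as in Lemma 5.1. Bars denote the same objects for a second parameter $\bar\theta$.

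The proofs of Lemmas 6.1 and 6.2 use only (T1), (T2) and the conclusions of Lemma 5.1. These are preserved when $A(i,j)$ is replaced by $-A(j,i)$, so the two players may be interchanged there.

Let $\mu$ be the average of Lebesgue measure on $[0,1]$ and the unit mass at $1$. Then $F\le C\mu$ as measures. For a mixed action $Y$ of player 2, define the *available surplus*

$$\xi_\theta(Y)=\int\big(A(i,Y)-v\big)^+\mu(di).$$

Put $D=Y-G$, a difference of distribution functions, and $\Lambda D(i)=\int_0^1|\partial_jA(i,j)|D(j)\,dj$. If $i<1$ is not an atom of $Y$, integration by parts gives

$$A(i,Y)-A(i,G)=\Lambda D(i)-\Delta(i)D(i).\tag{6.1}$$

The first lemma shows that an opponent who offers little surplus must stay close to $G$.

**Lemma 6.1** *Let $\xi=\xi_\theta(Y)$. Then:*

(i) $\int_0^z|D|\le C\xi$.

(ii) *For every $i$ and either choice of sign, $\|D^\pm\|_1\le C\big((\Lambda D(i))^\pm+\xi\big)$.*

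(iii) *For every interval $I\subset[0,1]$, $\int_I|D|\le C(|I|\sqrt\xi+\xi)$.*

**Proof:** (i) Put $\chi(i)=A(i,Y)-v$. By Lemma 5.1(iv),

$$\int\chi\,dF=\int(A(F,j)-v)\,dY(j)\ge b\int_0^zY(j)\,dj\ge0.$$

Also $\int\chi^+dF\le C\xi$. Since $D=Y$ on $[0,z]$, this proves (i). Since $f\ge c$, it also proves

$$\int_z^1|\chi|\le C\xi.\tag{6.2}$$

(ii) Let $m=\min(\|D^+\|_1,\|D^-\|_1)$. By (6.1) and (T2), almost everywhere on $[z,1]$,

$$\Delta|D|\le|\Lambda D|+|\chi|\le\Lambda|D|-2bm+|\chi|.$$

Multiply by $f$ and integrate over $[z,1]$. By (5.1), the integral $\int f(i)|\partial_jA(i,j)|\,di$ is at most $\Delta(j)f(j)$ for $j\in[z,1)$. It is at most $B$ for $j<z$. Hence

$$2bm\int f\le B\int_0^z|D|+\int_z^1f|\chi|,$$

so that $m\le C\xi$. If $\|D^+\|_1=m$, the claim for $D^+$ follows. Otherwise $b\|D^+\|_1\le\Lambda D(i)+Bm$, and it follows again. The argument for $D^-$ is the same.

(iii) Let $0<\lambda\le\min(z,1-z)$. By (i) and the definition of $\xi$, some $i\in(z-\lambda,z)$, not an atom of $Y$, satisfies $\chi^+(i)+Y(i)\le C\xi/\lambda$. By (6.1) and Lemma 5.1(iv),

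$$\Lambda D(i)\le C(\lambda+\xi/\lambda).$$

By (6.2), some $i'\in(z,z+\lambda)$, not an atom of $Y$, satisfies $|\chi(i')|\le C\xi/\lambda$. Since $D(i')\ge-G(i')\ge-C\lambda$,

$$\Lambda D(i')\ge-C(\lambda+\xi/\lambda).$$

Take $\lambda=c\sqrt\xi$, or let $\lambda\downarrow0$ if $\xi=0$. Part (ii) gives $\|D\|_1\le C\sqrt\xi$. By (6.1), $|D|\le C(\sqrt\xi+|\chi|)$ almost everywhere on $[z,1]$. Now use (6.2) and (i). □

Next we estimate the curvature of the value. Put $M=A-\bar A$, and define on $[\bar z,1)$

$$e_1(i)=A(i,\bar G)-\bar v=M(i,\bar G),\qquad e_2(j)=A(\bar F,j)-\bar v=M(\bar F,j).$$

By Lemma 5.1(ii), their $C^s$ norms are at most $C$. With $\|\cdot\|$ the norm of $L^2[\bar z,1]$, put

$$\epsilon=\|e_1\|+\|e_2\|,\qquad\epsilon'=\|e_1'\|+\|e_2'\|,\qquad\rho=\sup|e_1|+\sup|e_2|.$$

Since $1-\bar z\ge c$, the standard interpolation inequalities [1] give, for every $N\ge1$,

$$\rho^2\le C\epsilon(\epsilon+\epsilon'),\qquad\epsilon'\le C(N\epsilon+N^{1-s}).\tag{6.3}$$

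**Lemma 6.2** *We have $|v-\bar v|\le C\sqrt\epsilon$. Moreover, for every $N\ge1$,*

$$|v-A(\bar F,\bar G)|\le C\epsilon(\epsilon+\epsilon')\le C(N\epsilon^2+N^{1-2s}).\tag{6.4}$$

**Proof:** The function $A(\cdot,\bar G)$ increases on $[0,\bar z]$ and can only jump downward at $1$. It is therefore at most $\bar v+\rho$ everywhere. Likewise $A(\bar F,\cdot)\ge\bar v-\rho$. Thus $|v-\bar v|\le\rho\le C\sqrt\epsilon$, and $\xi_\theta(\bar G)\le2\rho$.

We first show that

$$|z-\bar z|+\sup|F-\bar F|+\sup|G-\bar G|\le C\rho.\tag{6.5}$$

Let $z^*=\max(z,\bar z)$ and $D=\bar G-G$. By (6.1), $|\Delta D-\Lambda D|\le2\rho$ on $[z^*,1)$. Together with Lemma 6.1(ii), this gives

$$D(i)^\pm\le C(\|D^\pm\|_1+\rho)\le C\big(D(i')^\pm+\rho\big)\qquad\text{for all }i,i'\in[z^*,1).\tag{6.6}$$

The number $D(z^*)$ has the sign of $z-\bar z$, and its modulus lies between $c|z-\bar z|$ and $C|z-\bar z|$. Also $D(1-)=\beta-\bar\beta$. Taking $i=z^*$ and $i'\uparrow1$, we obtain

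$$(z-\bar z)^+\le C(\beta+\rho),\qquad(\bar z-z)^+\le C(\bar\beta+\rho).$$

Interchanging the players gives the same bounds with $\alpha$ and $\bar\alpha$. As $\alpha\beta=\bar\alpha\bar\beta=0$, it follows that $|z-\bar z|\le C\rho$. Now (6.6) with $i'=z^*$ bounds $D$ on $[z^*,1)$. On $[0,z^*]$ we have $|D|\le C|z-\bar z|$ directly. The same argument applies to $\bar F-F$, which proves (6.5).

By the optimality of $F$,

$$v-A(\bar F,\bar G)\le\int\big(A(i,\bar G)-\bar v\big)\,d(F-\bar F)(i).\tag{6.7}$$

We split this integral into three parts.

*The part over $[0,z^*)$.* Here $F-\bar F$ is carried by the interval between $z$ and $\bar z$, where both its total variation and the integrand are at most $C\rho$. The contribution is at most $C\rho^2$.

*The atom at $1$.* Since $\bar\alpha\bar\beta=0$, its contribution is

$$(\alpha-\bar\alpha)\big(e_1(1-)-\tfrac12\bar\beta\Delta(1)\big)=(\alpha-\bar\alpha)e_1(1-)-\tfrac12\alpha\bar\beta\Delta(1)\le C\rho^2.$$

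*The part over $[z^*,1)$.* Differentiating $A(\bar F,j)-A(F,j)=e_2(j)+\bar v-v$ gives

$$e_2'(j)=\Delta(j)\big(\bar f(j)-f(j)\big)+\int\partial_jA(i,j)\,d(\bar F-F)(i).$$

The last integrand has total variation at most $C$ in $i$, because $s\ge2$. By (6.5), the integral is at most $C\rho$ in modulus. Hence $|f-\bar f|\le C(|e_2'|+\rho)$, and this part contributes at most $C(\epsilon\epsilon'+\rho^2)$.

By (6.3), the right side of (6.7) is at most $C\epsilon(\epsilon+\epsilon')$. Interchanging the players bounds $A(\bar F,\bar G)-v$ in the same way. The last inequality in (6.4) follows from (6.3) and $2\epsilon N^{1-s}\le N\epsilon^2+N^{1-2s}$. □

The next lemma shows that an opponent who offers little surplus cannot conceal $e_1$ and $e_2$.

**Lemma 6.3** *There is a constant $c_0>0$ with the following property. If $\xi=\xi_{\bar\theta}(Y)$, and the integer $N\ge2$ satisfies $N\sqrt\xi\le c_0$, then*

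$$\epsilon^2\le C\big(\|M\|^2_{\bar F\otimes Y}+N^{-2s}+\xi^2\big).$$

**Proof:** Divide $[\bar z,1]$ into $N$ open intervals $I_1,\dots,I_N$ of equal length $h$, so that $c/N\le h\le1/N$. Put $D=Y-\bar G$. Lemma 6.1(iii), applied to $\bar\theta$, gives

$$\int_{I_l}|D|\le Ch^2.\tag{6.8}$$

Let $I\subset[\bar z,1]$ be an open interval of length $h/(2s)$. Its $Y$-mass is at least the average of the distribution function $Y$ over its last third, minus the average over its first third. By Lemma 6.1(iii) and $\bar g\ge c$, this is at least $ch-C(\sqrt\xi+\xi/h)$. For small $c_0$, the mass of $I$ is therefore at least $ch$. The same lower bound holds for $\bar F$.

Let $\nu$ be $Y$ or $\bar F$, and let $P$ be a polynomial of degree less than $s$. Cut $I_l$ into $2s$ equal parts. In every second part, choose a point where $P^2$ is at most its $\nu$-average over that part. These $s$ points are at least $h/(2s)$ apart. Lagrange interpolation shows that, at all points within distance $h$ of $I_l$,

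$$P^2+h^2(P')^2\le Ch^{-1}\int_{I_l}P^2\,d\nu.\tag{6.9}$$

Apply (6.9) to a Taylor polynomial of $e_2$ on each $I_l$, and sum over $l$. By Jensen's inequality,

$$\|e_2\|^2\le C\Big(\int_{[\bar z,1)}e_2^2\,dY+h^{2s}\Big)\le C\big(\|M\|^2_{\bar F\otimes Y}+h^{2s}\big).$$

To bound $e_1$, let $\omega_{kl}$ be the supremum of $|M|+h|\partial_jM|$ over the off-diagonal points of $I_k\times I_l$. If $k\ne l$, then on this square $M$ is one of the smooth functions $U-\bar U$ and $V-\bar V$; call it $u$. Apply (6.9), in each variable in turn, to a Taylor polynomial of $u$ of degree less than $s$. On this square and on its neighbors we get

$$(|u|+h|\partial_ju|)^2\le Ch^{-2}\iint_{I_k\times I_l}(M^2+h^{2s})\,d\bar F\,dY.$$

Each diagonal square has a neighbor on either side of the diagonal. Summing, we find

$$h^2\sum_{k,l}\omega_{kl}^2\le C\big(\|M\|^2_{\bar F\otimes Y}+h^{2s}\big).\tag{6.10}$$

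Integration by parts, as in (6.1), gives for almost every $i\in I_k$

$$M(i,Y)-e_1(i)=-\int_0^1\partial_jM(i,j)D(j)\,dj-(\Delta-\bar\Delta)(i)D(i).$$

By Lemma 6.1(i) and (6.8), the modulus of the right side is at most

$$C\xi+Ch\sum_l\omega_{kl}+2\omega_{kk}|D(i)|.$$

Square this bound and integrate over $[\bar z,1]$. Use $(h\sum_l\omega_{kl})^2\le h\sum_l\omega_{kl}^2$ and $\int_{I_k}D^2\le Ch^2$. The result is

$$\|M(\cdot,Y)-e_1\|^2\le C\Big(\xi^2+h^2\sum_{k,l}\omega_{kl}^2\Big).$$

Finally, $\|M(\cdot,Y)\|^2\le C\|M\|^2_{\bar F\otimes Y}$, since $\bar f\ge c$. Together with (6.10), this completes the proof. □

**Lemma 6.4** *For every integer $K\ge2$, the family $\Theta_s$ satisfies Condition $C(\gamma,\delta)$ with $\gamma=CK$ and $\delta=CK^{1-2s}$.*

**Proof:** Fix $\bar\theta$ and $Y$, and put $\xi=\xi_{\bar\theta}(Y)$. Let $\xi_0\le\min(1,c_0^2/4)$ be a small positive constant. We first find a mixed action $x\le C\mu$ that satisfies (4.1), and then round it.

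*Case 1: $\xi\le\xi_0$.* Let $S=\{i:\bar A(i,Y)>\bar v\}$, and put

$$x=\big(1-\tfrac12\mu(S)\big)\bar F+\tfrac12\mu|_S.$$

This is the Certainty Equivalence action, tilted toward the profitable replies to $Y$. As measures, $x\ge\bar F/2$. Moreover $\bar A(x,Y)\ge\bar v+\xi/2$.

Take $N=\min(K,\lfloor c_0/\sqrt\xi\rfloor)$, with $N=K$ if $\xi=0$. Then $N\ge2$, and Lemmas 6.2 and 6.3 give

$$v(\theta)\le\bar v+M(\bar F,\bar G)+C\big(K\|M\|^2_{x\otimes Y}+N^{1-2s}+N\xi^2\big).$$

Since $s\ge2$, we have $N^{1-2s}+N\xi^2\le K^{1-2s}+C\xi^{3/2}$. Choose $\xi_0$ so small that the resulting multiple of $\xi^{3/2}$ is at most the surplus $\xi/2$. Then (4.1) holds with $\ell(\theta-\bar\theta)=M(\bar F,\bar G)$.

*Case 2: $\xi>\xi_0$.* Let $\eta\le\xi_0/4$ be a positive constant, to be chosen. Take $w\in[-1,1]$ with

$$\mu\{\bar A(\cdot,Y)>w\}\le\eta\le\mu\{\bar A(\cdot,Y)\ge w\}.$$

Then $\int(\bar A(i,Y)-w)^+\mu(di)\le2\eta$, and consequently $w\ge\bar v+\xi_0/2$. Put

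$$x=(1-\eta)\,\mu\big(\,\cdot\mid\bar A(\cdot,Y)\ge w\big)+\eta\mu,$$

so that $\bar A(x,Y)\ge w-2\eta$.

Suppose that some $\theta$ satisfies both $\|M\|_{\mu\otimes Y}\le\eta$ and $v(\theta)>w-2\eta$. Then $\xi_\theta(Y)\le5\eta$. Apply Lemmas 6.3 and 6.2 with $\theta$ and $\bar\theta$ interchanged, and with $N=\lfloor c_0/\sqrt{5\eta}\rfloor$. They give $|v(\theta)-\bar v|\le C\sqrt\eta$, where $C$ does not depend on $\eta$. For small $\eta$ this contradicts $v(\theta)>\bar v+\xi_0/2-2\eta$.

Fix such an $\eta$. For every $\theta$, either $v(\theta)\le\bar A(x,Y)$ or $\|M\|_{\mu\otimes Y}>\eta$. In both cases

$$v(\theta)-\bar A(x,Y)\le2\eta^{-3}\|M\|^2_{x\otimes Y},$$

which is (4.1) with $\ell=0$.

*Rounding.* Round each action down to a multiple of $1/q$. This leaves the atom at $1$ in place. The functions $\bar A(\cdot,j)$ and $M(\cdot,j)^2$ have total variation at most $C$, uniformly in $j$. As $x\le C\mu$, both $\bar A(x,Y)$ and $\|M\|^2_{x\otimes Y}$ change by at most $C/q$. Take $q=K^{2s}$. □

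The last lemma uses the theorem of Kolmogorov and Tikhomirov [11]: a ball of $C^s([0,1]^d)$ can be covered by $\exp(C\lambda^{-d/s})$ sets of diameter $\lambda\le1$ in the supremum norm.

**Lemma 6.5** *For every integer $K\ge2$, the family $\Theta_s$ has a $CK^{1-2s}$-flat partition with $\log N_0\le CK$.*

**Proof:** Extend the restriction of $F$ to $[z,1)$ to a function $\tilde F$ on $[0,1]$ with $C^s$ norm at most $C$. Then $F(i)=\tilde F(\max(i,z))$ for $i<1$. Do the same for $G$. Quantize $z,v,\tilde F,\tilde G$ with accuracy $K^{-s}$. This gives at most $e^{CK}$ cells, in each of which $z,v,F,G$ vary by at most $CK^{-s}$.

Fix $\bar\theta$ in a cell. For $\theta$ in the same cell and $i\in[\bar z,1)$, equation (6.1) and Lemma 5.1 give

$$|e_1(i)|\le|A(i,\bar G)-A(i,G)|+|A(i,G)-v|+|v-\bar v|\le CK^{-s}.$$

The same bound holds for $e_2$. Both functions are affine in $\theta$, so the bounds extend to the convex hull of the cell. There, by (6.4) with $N=K$, the value is within $CK^{1-2s}$ of the linear function $\theta\mapsto A_\theta(\bar F,\bar G)$. □

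**Proof of Theorem 5.1(i):** Give the pairs $(U,V)$ the norm of the Sobolev space $H^{3/2}$ on the square. Since $H^{3/2}$ embeds in the continuous functions [1], the norm can be scaled so that $\sup|A_\theta|\le|\theta|$. Then $R\le C$.

Partition $\Theta_s$ into at most $\exp(CK^2)$ sets in which $U$ and $V$ vary uniformly by at most $K^{-s}$. By the interpolation inequality

$$\|u\|_{H^{3/2}}\le C\|u\|_{L^2}^{1-3/(2s)}\|u\|_{H^s}^{3/(2s)},$$

these sets have diameter at most $r=CK^{3/2-s}$. As $K$ is arbitrary, Assumption 3.1 holds. Theorem 4.1, with Lemmas 6.4 and 6.5, now gives a strategy whose $n$-stage loss is at most

$$C\big(nK^{1-2s}+K^2+\sqrt n\,K^{3/2-s}\big).$$

For $K=\lceil n^{1/(2s+1)}\rceil+1$, this is at most $Cn^{2/(2s+1)}$.

To remove the dependence on $n$, restart the strategy on successive blocks of lengths $2^k$. The bound for a block also holds for any initial part of it. Indeed, player 2 could complete the block by playing $G$, which adds a nonnegative expected loss. The bounds for the blocks sum geometrically. □

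**Proof of the upper bound in Theorem 5.2:** Use a Euclidean norm on the coefficients, scaled so that Assumption 3.1 holds. Since $e_1=M(\cdot,\bar G)$, $e_2=M(\bar F,\cdot)$, and the densities are bounded, we have $\epsilon+\epsilon'\le C|\theta-\bar\theta|$. By (6.4),

$$|v(\theta)-A_\theta(\bar F,\bar G)|\le C|\theta-\bar\theta|^2.\tag{6.11}$$

If $\xi_{\bar\theta}(Y)$ is at most a small constant $\xi_0$, the derivation of (6.9) applies with $N=2$ to polynomials of degree at most $p$. Use it in each variable on $I_1\times I_2$ and on $I_2\times I_1$. These squares have side at least $c$, so

$$|\theta-\bar\theta|^2\le C\|M\|^2_{\bar F\otimes Y}.$$

By (6.11), $x=\bar F$ then satisfies (4.1) with $\gamma=C$ and $\delta=0$. For larger $\xi_{\bar\theta}(Y)$, Case 2 of Lemma 6.4 applies, since it works for any positive threshold. Rounding with $q=n$ gives Condition $C(\gamma,\delta)$ with $\gamma=C$ and $\delta=C/n$.

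There is a partition into cells of diameter $r=n^{-1/2}$ whose size has logarithm at most $C\log(n+1)$. By (6.11) it is $C/n$-flat. Theorem 4.1 therefore gives loss at most $C\log(n+1)$ for horizon $n$. Restarting on blocks of lengths $2^{2^k}$ removes the dependence on $n$, as before. □

## 7 Concluding Remarks

Under (T1)–(T3), an unknown game of timing can be played against an informed opponent with minimax loss of order $n^{2/(2s+1)}$. For polynomial payoffs of bounded degree, the logarithmic rate of [18] holds uniformly over a continuum of parameters. In both cases the cost of learning is set by the curvature of the value. By Theorem 5.1(iii), in the smooth case it is much smaller than the error in the individual stage actions.

Some questions are left open. Our strategies solve very large finite games, and we have no efficient implementation. It would be of particular interest to know whether a Certainty Equivalence strategy with a suitably biased estimator attains the same rates. The strategies also use $s$, $b$ and $B$, and we do not know whether one strategy can be optimal for all $s$. Finally, Theorem 4.1 places no structure on the action sets, so it may be useful for other games whose optimal actions have densities.
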